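# Recovering a potential without assuming that it minimizes the Bayes risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Recovery MAP (MR-MAP) estimator of Haber, Eliasof and Tenorio fits a Gibbs density without computing its partition function. Its strong consistency was proved under the assumption that the true parameter uniquely minimizes a Bayes risk, which fails even for the Laplace density. We remove this assumption for denoising data by letting the noise level $\sigma_n$ vanish, and we determine how fast it may vanish. In dimension $p\ge3$, MR-MAP is strongly consistent for all models of convex potentials if and only if $\sigma_n\to0$ and $n\sigma_n^p\to\infty$. The model need not be compact, smooth or finite-dimensional. For arbitrary potentials and one noise draw per datum, the exact condition is $\sigma_n\to0$ and $n\sigma_n^{3p}\to\infty$. For models that are Hölder in finitely many parameters, the second condition can be weakened to $n\sigma_n^{2+\varepsilon}\to\infty$ in every dimension.

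## 1. Introduction

Let $x_1,\dots,x_n$ be i.i.d. samples from a density on $\mathbb R^p$ of the form
$$
\rho(x)=\frac1{Z_0}\,e^{-\phi_0(x)}.
$$
The problem is to estimate the potential $\phi_0$. Maximum likelihood requires the partition function of every candidate potential, and this is usually out of reach. Haber, Eliasof and Tenorio [10] avoid it as follows. They corrupt each $x_i$ with noise, possibly after hiding some coordinates. They then recover $x_i$ by the MAP estimate under a candidate prior, and select the candidate with the smallest squared recovery error. This is the MR-MAP estimator.

Their consistency theorem [10, Appendix A] treats a compact family $\phi(\cdot,\theta)$, a fixed noise level, and the loss averaged over the noise. Besides regularity conditions, it requires that the expected recovery error $B(\theta)$ have its unique minimum at the true parameter. This is their assumption (v). It is a serious restriction, because squared error is minimized by the posterior mean, which is in general the MAP for a *different* potential (Gribonval [9]). It is noted in [10] that (v) fails for the Laplace density. The calculation also suggests a remedy.

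**Example 1.1.** Let $p=1$, $\phi(x,\theta)=\theta|x|$ and $\theta_0=1$. Let $y=x+\sigma z$ with $z\sim N(0,1)$, and write $\rho_\sigma$ for the density of $y$. The MAP is soft thresholding at level $\theta\sigma^2$. Gaussian integration by parts gives
$$
B'(\theta)=4\sigma^4\big[\theta\,\mathbb P(y>\theta\sigma^2)-\rho_\sigma(\theta\sigma^2)\big].
$$
Since $|\rho_\sigma'|<\rho_\sigma$, we have $B'(1)=4\sigma^4\int_{\sigma^2}^\infty(\rho_\sigma+\rho_\sigma')>0$. Thus (v) fails for every $\sigma>0$. However, $\sigma^{-4}B'(\theta)\to2(\theta-1)$ as $\sigma\to0$, and this limit vanishes at the true parameter.

The example illustrates an observation of Hyvärinen [12]: for smooth priors, the small-noise expansion of the MAP error gives the score matching objective of [11]. An expansion for one fixed potential does not imply consistency. The informative part of the loss has order $\sigma^4$, and the sampling error must be smaller than this uniformly over the model. We show that this fails when $\sigma$ decreases too quickly, and we find the threshold.

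Statistical analyses of bilevel learning [1, 5, 6] compare the learned regularizer with the minimizer of the risk, so they do not dispense with (v). Proximal matching [7] targets the true MAP, but replaces the squared error by another loss. Denoising score matching [13] fits a vector field directly, and rates for it are known under smoothness assumptions (see [15] and its references). Score matching over all convex potentials on the real line is studied in [8]. We know of no earlier theorem that gives consistency of MR-MAP for general models without (v).

Section 2 defines the estimator and states the consistency theorem. Section 3 shows that its conditions are sharp, and Section 4 summarizes. The proofs are in Appendices A and B.

## 2. Definition and Consistency of the Estimator

A *potential* is a lower semicontinuous function $\phi:\mathbb R^p\to(-\infty,\infty]$ that is bounded below and finite somewhere. A *model* is any set $\mathcal F$ of potentials that contains $\phi_0$.

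The latent data are $y_i=x_i+\sigma z_i$, where $\sigma=\sigma_n\in(0,1]$ is deterministic and the $z_i$ are i.i.d. $N_p(0,I)$, independent of the sample. This is the choice $\mathbf P_i=I$ of [10]. Set
$$
\psi_\phi(y)=\min_x\Big\{\frac{|x-y|^2}{2\sigma^2}+\phi(x)\Big\},\qquad v_\phi(y)=\frac{y-T_\phi(y)}{\sigma^2},
$$
where the MAP $T_\phi(y)$ is any Borel choice of minimizer. The *sampled loss* is
$$
L_n(\phi)=\frac1n\sum_{i=1}^n|T_\phi(y_i)-x_i|^2 .
$$
The *averaged loss*, also written $L_n$, is its conditional expectation given $x_1,\dots,x_n$. In [10] the first is implemented and the second is analyzed. We treat both.

We call $\phi_n\in\mathcal F$ an *MR-MAP sequence* if
$$
L_n(\phi_n)\le L_n(\phi_0)+o(\sigma_n^4). \tag{2.1}
$$
This covers all exact minimizers of $L_n$ and all sufficiently accurate approximate ones.

Our standing assumption concerns only the true potential.

**(A)** After adding a constant, $\phi_0(x)\ge1+c|x|$ for some $c>0$, and $\log\phi_0$ is Lipschitz.

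This holds for any potential of at least linear growth that is a sum of non-negative terms, each of which is Lipschitz or has a Lipschitz gradient. In particular, it holds for the Laplace density and for the Gaussian mixture used in [10]. It also holds for $|x|^k$ with $k\ge1$.

Throughout, $q=p$ if $p\ge3$, and $q$ is any fixed number larger than $2$ if $p\le2$.

**Theorem 2.1.** *Assume (A), $\sigma_n\to0$, and one of the following.*

- *(a) For some $\kappa\ge0$, the function $\phi+\kappa|x|^2/2$ is convex for every $\phi\in\mathcal F$, and $n\sigma_n^q\to\infty$.*
- *(b) The model is arbitrary, and $n\sigma_n^{3q}\to\infty$.*
- *(c) The model is arbitrary, the loss is averaged, and $n\sigma_n^{p+2+\varepsilon}\to\infty$ for some $\varepsilon>0$.*
- *(d) $n\sigma_n^{2+\varepsilon}\to\infty$ for some $\varepsilon>0$, and $\mathcal F=\{\phi(\cdot,\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is bounded and, for some $C,k,\nu>0$,*
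$$
0\le\phi(x,\theta)\le C(1+|x|)^k,\qquad|\phi(x,\theta)-\phi(x,\theta')|\le C(1+|x|)^k|\theta-\theta'|^\nu .
$$

*Then, with probability one, every MR-MAP sequence satisfies*
$$
v_{\phi_n}\to\nabla\phi_0\quad\text{in }L^2_{\rm loc}(\mathbb R^p). \tag{2.2}
$$
*In case (a) there are also constants $c_n$ such that $\phi_n-c_n\to\phi_0$ uniformly on compact sets. If $\kappa=0$, the densities $e^{-\phi_n}/\int e^{-\phi_n}$ exist for large $n$ and converge to $\rho$ in total variation.*

For example, if $\phi_0$ is convex, one may minimize the recovery error over *all* convex potentials, with no penalty or sieve. For compact models we obtain the conclusion of [10], with ordinary identifiability in place of (v).

**Corollary 2.2.** *Let $\Theta$ be a compact metric space and let $\phi:\mathbb R^p\times\Theta\to[0,\infty)$ be continuous. Suppose that $\phi(\cdot,\theta)-\phi_0$ is constant only for $\theta=\theta_0$. Under the hypotheses of Theorem 2.1, with probability one, $\widehat\theta_n\to\theta_0$ for every MR-MAP sequence $\phi(\cdot,\widehat\theta_n)$.*

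Cases (a) and (b) need no bound on the size of the model because every MAP is a subgradient of a convex function. Proposition A.4 bounds the correlation of the noise with all such subgradients at once, with no logarithmic loss.

## 3. Sharpness of the Conditions

**Theorem 3.1.** *Let $p\ge1$ and $\sigma_n\in(0,1]$. Suppose that one of the following holds:*

- *(i) $\sigma_n\not\to0$;*
- *(ii) $n\sigma_n^p\not\to\infty$;*
- *(iii) the loss is sampled and $n\sigma_n^{3p}\not\to\infty$;*
- *(iv) the loss is averaged and $n\sigma_n^{p+2}\not\to\infty$.*

*Then there is a compact, continuous and identifiable model as in Corollary 2.2, satisfying (A), in which $\theta_0$ is isolated and*
$$
\limsup_n\ \mathbb P\Big(\inf_{\phi\in\mathcal F}L_n(\phi)<L_n(\phi_0)\Big)>0 .
$$
*Hence minimizers of $L_n$ are not consistent, even in probability. In cases (i) and (ii), all potentials in the model can be taken convex.*

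For $p\ge3$ we can now list the conditions for consistency over all models of a given kind. Each row also requires $\sigma_n\to0$.

| Potentials | Loss | Sufficient | Necessary |
|---|---|---|---|
| convex, or as in (a) | either | $n\sigma_n^p\to\infty$ | the same |
| arbitrary | sampled | $n\sigma_n^{3p}\to\infty$ | the same |
| arbitrary | averaged | $n\sigma_n^{p+2+\varepsilon}\to\infty$ | $n\sigma_n^{p+2}\to\infty$ |
| as in (d) | sampled | $n\sigma_n^{2+\varepsilon}\to\infty$ | $n\sigma_n^2\to\infty$ |

The last entry comes from the model $|x-\theta e_1|^2/2$ with $|\theta|\le1$ and $\theta_0=0$. Its MR-MAP estimate is a $N\big(0,(1+\sigma^2)/(n\sigma^2)\big)$ variable clipped to $[-1,1]$.

The theorem of [10] allows hidden coordinates and has no assumption like (A). Two examples show why restrictions of both kinds are needed once (v) is dropped.

**Example 3.2.** Let $\phi(x,\theta)=g(x^{(1)}-\theta)+g(x^{(2)}-\theta)$ on $\mathbb R^2$, with $g(u)=e^u-u$, and hide one coordinate at random. The MAP estimates the hidden coordinate by its mode $\theta$. Thus $B(\theta)\to\mathbb E(\theta-x^{(1)})^2$ as $\sigma\to0$. This limit is minimized at the mean, which is $\theta_0$ minus Euler's constant. Small noise therefore does not remove the bias caused by masking.

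**Example 3.3.** Let $\phi(x,\theta)=\theta x$ for $x\ge0$ and $+\infty$ otherwise, with $\theta_0=1$. Here (A) fails. As in Example 1.1,
$$
\sigma^{-4}B'(\theta)=2\big[\theta\,\mathbb P(y>\theta\sigma^2)-\rho_\sigma(\theta\sigma^2)\big]\to2\theta-1 .
$$
The limit vanishes at $\theta_0/2$.

## 4. Conclusions

For denoising data, the Bayes-risk assumption in the consistency theorem for MR-MAP can be replaced by a condition on the noise level, which the user controls. The result covers the loss used in practice, nonsmooth and multimodal potentials, and infinite-dimensional models.

For $p\ge3$ the conditions in (a), and in (b) for the sampled loss, are exact. For $p=2$ we determine their exponents but not the exact thresholds, and for $p=1$ a gap in the exponents remains. In (c), and in (d) for the sampled loss, the exponent is sharp in every dimension.

## Appendix A. Regarding sufficiency

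### A.1. Preliminaries

Let $x\sim\rho$ and $z\sim N_p(0,I)$ be independent, and let $y=x+\sigma z$. For a function $F(y,z)$ write $PF=\mathbb EF(y,z)$. Define
$$
P_nF=\frac1n\sum_iF(y_i,z_i)\qquad\text{or}\qquad P_nF=\frac1n\sum_i\mathbb E_zF(x_i+\sigma z,z)
$$
for the sampled or the averaged loss, respectively. Put $\|u\|_n^2=P_n|u(y)|^2$. Constants $c,C$ do not depend on $n$ or $\sigma$. "Eventually" means almost surely for all large $n$. Such statements will follow from the Borel–Cantelli lemma.

For both losses, $P_nF$ is a mean of i.i.d. variables with expectation $PF$. By Jensen's inequality, their absolute moments are at most those of $F$. Hence
$$
\sup_nPF_n^4<\infty\quad\Longrightarrow\quad(P_n-P)F_n\to0\ \text{ a.s.} \tag{A.1}
$$
Bernstein's inequality [3, Theorem 2.10] also applies. If $P|F|^k\le k!\,VM^{k-2}$ for all $k\ge2$, then with probability at least $1-2e^{-\lambda}$,
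$$
|(P_n-P)F|\le C\big(\sqrt{V\lambda/n}+M\lambda/n\big). \tag{A.2}
$$

Normalize $\phi_0$ as in (A), which changes no MAP, and let $\Lambda$ be the Lipschitz constant of $\log\phi_0$. Define
$$
\Phi(y)=-\log\mathbb E_z\,e^{-\phi_0(y-\sigma z)},\qquad s=\nabla\Phi,\qquad\xi=z-\sigma s(y),\qquad v_0=v_{\phi_0}.
$$
The density of $y$ is $\rho_\sigma=e^{-\Phi}/Z_0$.

**Lemma A.1.** *Assume (A).*

1. *$\max(1,c|y|-C)\le\Phi\le C\phi_0$ and $|s|\le\Lambda\Phi$.*
2. *$\mathbb E(\xi\mid y)=0$, and $\mathbb E(|\xi|^k\mid y)\le k!\,(C\Phi)^k$ for $k\ge1$.*
3. *If $\sigma_n\to0$, then $s\to\nabla\phi_0$ a.e. and in $L^2_{\rm loc}$, $P|v_0-s|^2\to0$, and $\|v_0-s\|_n\to0$ a.s.*
4. *For $b\in(0,1)$ and deterministic $\tau_n\le\log n$, eventually $P_n\big[|\xi|^2\mathbf 1\{\Phi>\tau_n\}\big]\le n^be^{-\tau_n}$.*

*Proof.* (1) The lower bound follows from $\phi_0\ge1$ and $\phi_0(y-\sigma z)\ge c|y|-c|z|$. The upper bound follows from Jensen's inequality and $\phi_0(y-\sigma z)\le\phi_0(y)e^{\Lambda|z|}$.

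Given $y$, the density of $z$ with respect to the standard Gaussian measure is $e^{\Phi(y)-\phi_0(y-\sigma z)}$. Relative entropy is non-negative, so $\mathbb E(\phi_0(x)\mid y)\le\Phi(y)$. Since $s(y)=\mathbb E(\nabla\phi_0(x)\mid y)$ and $|\nabla\phi_0|\le\Lambda\phi_0$, we get $|s|\le\Lambda\Phi$.

(2) Differentiating the Gaussian kernel gives Tweedie's formula $\mathbb E(z\mid y)=\sigma s(y)$. The conditional density above is at most $e^\Phi$, so $\mathbb E(e^{|z|}\mid y)\le Ce^\Phi$. As $\Phi\ge1$, Jensen's inequality gives $\mathbb E(e^{|z|/\Phi}\mid y)\le C$. The moment bound follows from $|\xi|\le|z|+\Lambda\Phi$.

(3) Comparing the MAP with the point $y$ gives
$$
\tfrac12\sigma^2|v_0|^2\le\phi_0(y)-\phi_0(y-\sigma^2v_0)\le\Lambda\sigma^2|v_0|\,\phi_0(y),
$$
so $|v_0|\le2\Lambda\phi_0$. The vector $v_0(y)$ minimizes
$$
v\mapsto\tfrac12|v|^2+\sigma^{-2}\big(\phi_0(y-\sigma^2v)-\phi_0(y)\big).
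$$
If $\phi_0$ is differentiable at $y$, this function converges to $\frac12|v|^2-v\cdot\nabla\phi_0(y)$ uniformly on bounded sets. Thus $v_0\to\nabla\phi_0$ a.e. Also $s=-\nabla\rho_\sigma/\rho_\sigma\to\nabla\phi_0$ a.e., because $\rho$ is positive and Lipschitz.

Both fields are bounded by $C\phi_0$, and $P\phi_0(y)^k\le\mathbb E\phi_0(x)^k\,\mathbb Ee^{k\Lambda|z|}<\infty$ for every $k$. Bounded convergence on balls, Cauchy–Schwarz outside them, and (A.1) give the claims.

(4) Let $F=|\xi|^2\mathbf 1\{\Phi>\tau_n\}$ and $\pi_n=n^{b/2}e^{-\tau_n}\ge1/n$. By (1) and (2),
$$
PF^j\le C_je^{-(1-b/2)\tau_n}\int\Phi^{2j}e^{-b\Phi/2}\le C_j'\pi_n .
$$
Expanding the $k$th power gives $\mathbb E(P_nF)^k\le C_k\sum_{l=1}^kn^{l-k}\pi_n^l\le C_k'\pi_n^k$. Apply Markov's inequality with $k>2/b$. ∎

The next lemma collects standard facts about Moreau envelopes.

**Lemma A.2.** *For every potential $\phi$, the function $f_\phi=|y|^2/2-\sigma^2\psi_\phi$ is finite and convex, and $T_\phi(y)\in\partial f_\phi(y)$. In particular, $v_\phi=\nabla\psi_\phi$ a.e. If $\phi+\kappa|x|^2/2$ is convex and $2\kappa\sigma^2\le1$, then $\psi_\phi+\kappa|y|^2$ is convex and $C^1$, with gradient $v_\phi+2\kappa y$.*

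*Proof.* We have $f_\phi(y)=\max_x\{x\cdot y-|x|^2/2-\sigma^2\phi(x)\}$, and the maximum is attained at $T_\phi(y)$. This proves the first part.

For the second part, $\psi_\phi(y)+\kappa|y|^2$ is the minimum over $x$ of
$$
\Big[\phi(x)+\frac\kappa2|x|^2\Big]+\Big[\frac{|x-y|^2}{2\sigma^2}+\kappa|y|^2-\frac\kappa2|x|^2\Big].
$$
The second bracket is a non-negative quadratic form. The sum is therefore jointly convex, and its minimum is convex in $y$. Finally, the convex functions $\psi_\phi+\kappa|y|^2$ and $f_\phi/\sigma^2$ have a smooth sum, so both are $C^1$. ∎

Each $T_\phi$ grows at most linearly because $\phi$ is bounded below, so all losses are finite. Since $T_\phi(y)-x=\sigma\xi-\sigma^2(v_\phi-s)$, we obtain the decomposition familiar from denoising score matching [13]:
$$
\sigma^{-4}L_n(\phi)=\sigma^{-2}P_n|\xi|^2+P_n\ell_\phi,\qquad\ell_\phi=|v_\phi-s|^2-\frac2\sigma\,\xi\cdot(v_\phi-s). \tag{A.3}
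$$
Write $v_n=v_{\phi_n}$. By (2.1) and Lemma A.1(3), almost surely every MR-MAP sequence satisfies
$$
\|v_n-s\|_n^2\le\frac2\sigma P_n[\xi\cdot(v_n-v_0)]+o(1). \tag{A.4}
$$

### A.2. A bound for all subgradients

A map $u$ is *monotone* if $(u(y')-u(y))\cdot(y'-y)\ge0$ for all $y,y'$. Subgradient selections of convex functions are monotone.

**Lemma A.3.** *Tile $\mathbb R^p$ by cubes of side $r$, and let $u$ be monotone. For every $y$ there is a cube $Q'$ of the tiling, contained in the closed ball $\mathbb B(y,4\sqrt p\,r)$, on which $|u|\ge|u(y)|/2$.*

*Proof.* We may assume $u(y)\ne0$. Let $Q'$ contain $y+3\sqrt p\,r\,u(y)/|u(y)|$. For $y'\in Q'$ we have $|y'-y|\le4\sqrt p\,r$ and
$$
u(y')\cdot(y'-y)\ge u(y)\cdot(y'-y)\ge2\sqrt p\,r\,|u(y)|. \qquad∎
$$

**Proposition A.4.** *Assume (A). Eventually, for every convex $f:\mathbb R^p\to\mathbb R$ and every Borel selection $u$ of $\partial f$,*
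$$
|P_n[\xi\cdot u]|\le Cn^{-1/q}\|u\|_n .
$$

*Proof.* Since $q>2$, we can fix $b\in(0,1)$ so small that
$$
(1-b)(1-1/q)>(1+b)/2,\qquad(1-b)^2-b\ge2/q. \tag{A.5}
$$
Tile $\mathbb R^p$ by cubes $Q$ of a fixed side $r\le1/(3\sqrt p)$. Let $3Q$ be the concentric cube of side $3r$, and let $\Phi_Q$ be the value of $\Phi$ at the center. By Lemma A.1(1), $\log\Phi$ is $\Lambda$-Lipschitz. We can thus choose $r$ so that $(1-b)\Phi_Q\le\Phi\le(1+b)\Phi_Q$ within distance $6\sqrt p\,r$ of the center.

Call $Q$ *central* if $\Phi_Q\le(1-b)\log n$. There are $O(\log^pn)$ central cubes. For such a cube put
$$
A=e^{-(1-b)\Phi_Q},\qquad N=nA\ge n^b,\qquad h=N^{-1/q}.
$$
Then $\rho_\sigma\le CA$ on $Q$, and $h\le r$ for large $n$.

*Step 1: difference quotients.* Let $e$ be one of the $2p$ signed coordinate vectors, and let $a$ be $(\xi\cdot e)_+$ or $(-\xi\cdot e)_+$. Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $3Q$ that vanish at the center. Define
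$$
D_hf(y)=\frac{f(y+he)-f(y)}h,\qquad G(f)=(P_n-P)[\mathbf 1_Q\,a\,D_hf].
$$
We claim that eventually, for all central cubes,
$$
\sup_{f\in\mathcal C}|G(f)|\le C\Phi_QAh. \tag{A.6}
$$

By Bronshtein's theorem [4], for $\delta\le1$ the class $\mathcal C$ has a $\delta$-net in the supremum norm with log-cardinality at most $C\delta^{-p/2}\le C\delta^{-q/2}$. Take such nets inside $\mathcal C$ for $\delta_j=2^{-j}$, $0\le j\le J$, where $J$ is the first index with $\delta_J\le h^2$. The net for $j=0$ is $\{0\}$. Let $f_j$ be the $j$th approximation of $f$.

A link $g=f_j-f_{j-1}$ satisfies $\|g\|_\infty\le3\delta_j$, so $|D_hg|\le6\delta_j/h$. Along a segment in direction $e$, its derivative is bounded by $2$ and has total variation at most $4$. Integration by parts gives $\int(g')^2\le8\|g\|_\infty$ on that segment. Therefore
$$
\int_Q|D_hg|^2\le\int_{3Q}|\partial_eg|^2\le C\delta_j .
$$
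By Lemma A.1(2), inequality (A.2) applies to $G(g)$ with $V=C\Phi_Q^2A\delta_j$ and $M=C\Phi_Q\delta_j/h$. Take $\lambda=C\delta_j^{-q/2}+Nh^2$. Outside an event of probability $2e^{-Nh^2}$, every link at level $j$ satisfies
$$
|G(g)|\le C\Phi_QAh\,(\sqrt{m_j}+m_j),\qquad m_j=\frac{\delta_j\lambda}{Nh^2}=C\Big(\frac{h^2}{\delta_j}\Big)^{q/2-1}+\delta_j .
$$
Because $q>2$, the sum $\sum_{j\le J}(\sqrt{m_j}+m_j)$ is bounded by a constant.

For the remainder, $|D_h(f-f_J)|\le2h$. Also $(P_n+P)[\mathbf 1_Qa]\le C\Phi_QA$, by (A.2) with $\lambda=Nh^2$. The total failure probability over all levels and central cubes is at most $C(\log n)^{p+1}\exp(-n^{b(1-2/q)})$. This is summable, which proves (A.6).

*Step 2: subgradients.* Suppose that $f$ restricts to an element of $\mathcal C$. Convexity gives $u\cdot e\le D_hf$ everywhere on $Q$. Since $u\cdot e=\partial_ef$ a.e., integrating $D_hf-u\cdot e$ along a segment in direction $e$ leaves two endpoint terms, each at most $h/2$ in absolute value. Thus $\int_Q(D_hf-u\cdot e)\le Ch$, and
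$$
(P_n-P)[\mathbf 1_Q\,a\,u\cdot e]\le G(f)+P[\mathbf 1_Q\,a\,(D_hf-u\cdot e)]\le C\Phi_QAh .
$$
Now $\pm\xi\cdot u=\sum_e(\pm\xi\cdot e)_+\,u\cdot e$ and $P[\mathbf 1_Q\,\xi\cdot u]=0$. After subtracting a constant and rescaling, we obtain for every convex $f$
$$
|P_n[\mathbf 1_Q\,\xi\cdot u]|\le Cn^{-1/q}\,\Phi_QA^{1-1/q}\sup_{3Q}|u|. \tag{A.7}
$$

*Step 3: the local supremum.* A cube $Q'$ lying within distance $6\sqrt p\,r$ of the center of a central cube $Q$ has
$$
P\mathbf 1_{Q'}\ge ce^{-(1+b)\Phi_Q}\ge cn^{b^2-1}.
$$
By (A.2), eventually $P_n\mathbf 1_{Q'}\ge\frac12P\mathbf 1_{Q'}$ for all these cubes. Lemma A.3 then gives
$$
\sup_{3Q}|u|\le Ce^{(1+b)\Phi_Q/2}\|u\|_n. \tag{A.8}
$$

*Step 4: summation.* Insert (A.8) in (A.7) and sum over the central cubes. By (A.5) and Lemma A.1(1), the sum is at most
$$
Cn^{-1/q}\|u\|_n\sum_Q\Phi_Qe^{-c\Phi_Q}\le Cn^{-1/q}\|u\|_n.
$$
On all other cubes, $\Phi>(1-b)^2\log n$. By Cauchy–Schwarz, Lemma A.1(4) and (A.5), they eventually contribute at most $n^{-1/q}\|u\|_n$ in total. ∎

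### A.3. Proof of Theorem 2.1 in cases (a) and (b)

Put $k_n=2\kappa$ in case (a) and $k_n=-\sigma^{-2}$ in case (b). By Lemma A.2, for large $n$ and every $\phi\in\mathcal F$, the field $v_\phi+k_ny$ is, up to sign, a subgradient selection of a convex function. So is the field $y$. By (A.1), $\|y\|_n$ and $\|s\|_n$ are eventually bounded by a constant. Proposition A.4 gives, uniformly over $\mathcal F$,
$$
|P_n[\xi\cdot v_\phi]|\le Cn^{-1/q}\big(1+|k_n|+\|v_\phi-s\|_n\big)\le o(\sigma)\big(1+\|v_\phi-s\|_n\big).
$$
The last step uses the assumed rate of $\sigma_n$. Together with (A.4), this implies
$$
\|v_n-s\|_n\to0. \tag{A.9}
$$

We next pass from the empirical norm to Lebesgue measure. Fix a ball $K$ and a continuous, compactly supported vector field $g$. Use cubes of side $r=n^{-3/(4q)}$. Then $|k_n|r\to0$ and $nr^p\ge n^{1/4}$. By (A.2), eventually all such cubes within distance $1$ of $K$ have $P_n$-mass at least $c_Kr^p$.

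For $y\in K$, the map $y'\mapsto v_n(y')-g(y)+k_n(y'-y)$ is monotone up to sign. Lemma A.3 provides a cube on which
$$
|v_n(y)-g(y)|\le2|v_n(y')-g(y')|+o(1),
$$
with an error that is uniform in $y$. Squaring and averaging over that cube gives
$$
|v_n(y)-g(y)|^2\le C_Kr^{-p}P_n\big[|v_n-g|^2\mathbf 1_{\mathbb B(y,4\sqrt p\,r)}\big]+o(1).
$$
Integration in $y$ yields $\int_K|v_n-g|^2\le C_K\|v_n-g\|_n^2+o(1)$.

By (A.9), (A.1) and dominated convergence, $\|v_n-g\|_n\to\|\nabla\phi_0-g\|_{L^2(\rho)}$. Here we use $(1+|s|^2)\rho_\sigma\le Ce^{-c|y|}$. Let $g$ run through a sequence converging to $\nabla\phi_0$ in $L^2(\rho)$, and let $K$ run through balls of integer radius. This proves (2.2).

Now consider case (a). Applying (A.8) to $v_n+2\kappa y$ shows that the $v_n$ are uniformly bounded on each ball for large $n$. Put $c_n=\psi_{\phi_n}(0)-\phi_0(0)$. By (2.2) and the Arzelà–Ascoli theorem, $\psi_{\phi_n}-c_n\to\phi_0$ locally uniformly.

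For large $n$ and all $x\in K$, the continuous map $y\mapsto x+\sigma^2v_n(y)$ sends $\mathbb B(x,1)$ into itself. By Brouwer's theorem it has a fixed point $y$. Then $x=T_{\phi_n}(y)$, $|x-y|\le C_K\sigma^2$, and
$$
\phi_n(x)=\psi_{\phi_n}(y)-\tfrac12\sigma^2|v_n(y)|^2.
$$
Hence $\phi_n-c_n\to\phi_0$ locally uniformly.

If $\kappa=0$, choose $R$ so that $\phi_0\ge\phi_0(0)+2$ on the sphere $|x|=R$. For large $n$, convexity gives $\phi_n(x)-c_n\ge|x|/R-C$ for all $x$. Dominated convergence then gives convergence of the densities in $L^1$. ∎

### A.4. Proof of Theorem 2.1 in case (c)

This case rests on the variance of a kernel estimate of the score, as in [14]. Let $K_\sigma$ be the density of $N_p(0,\sigma^2I)$, and define
$$
\widehat\rho(y)=\frac1n\sum_iK_\sigma(y-x_i),\qquad R(y)=\frac1n\sum_iK_\sigma(y-x_i)\Big(\frac{y-x_i}\sigma-\sigma s(y)\Big).
$$
For the averaged loss, $\|w\|_n^2=\int|w|^2\widehat\rho$ and $P_n[\xi\cdot w]=\int R\cdot w$.

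Put $N=n\sigma^p$. By hypothesis there is $b\in(0,1)$ with $N\sigma^2\ge n^{4b}$ for large $n$. Let $D=\{e^{-\Phi}\ge\sigma^2n^{-2b}\}$. On $D$ we have $\Phi\le\log n$ and $N\rho_\sigma\ge cn^{2b}$. The set $D$ lies in a ball of radius $C\log n$, and it contains any fixed ball for large $n$.

We have $\mathbb E\widehat\rho=\rho_\sigma$ and $\mathbb ER=0$. By Lemma A.1(2), the $k$th absolute moment of a summand of either function is at most $k!\,(C\Phi)^k\sigma^{-p(k-1)}\rho_\sigma$. Apply Bernstein's inequality with $\lambda=\log^2n$ at the points of an $n^{-10}$-net of $D$. We obtain, eventually,
$$
\widehat\rho\ge\rho_\sigma/2,\qquad|R|\le C\log^2n\,\sqrt{\rho_\sigma/N}\qquad\text{on }D .
$$
To pass from the net to all of $D$, note that $R=\sigma(\widehat\rho\,\nabla\rho_\sigma/\rho_\sigma-\nabla\widehat\rho)$ and that $\rho_\sigma\ge c/n$ on $D$. Moreover, $\widehat\rho$, $\rho_\sigma$ and their gradients are bounded by $Cn$ and are $Cn$-Lipschitz.

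Cauchy–Schwarz, together with Lemma A.1(4) on $D^c$, now gives for every field $w$
$$
|P_n[\xi\cdot w]|\le\Big(\frac{C(\log n)^{2+p/2}}{\sqrt N}+\sigma n^{-b/2}\Big)\|w\|_n=o(\sigma)\|w\|_n .
$$
So (A.4) implies (A.9). Since $\widehat\rho\ge\rho_\sigma/2$ on $D$, (2.2) follows from Lemma A.1(3). ∎

### A.5. Proof of Theorem 2.1 in case (d)

Let $H$ denote a fixed power of $\log n$ that may change from line to line. The hypothesis gives $H/(n\sigma^2)\to0$, and $\sigma\ge n^{-1/2}$ for large $n$. We index all objects by $\theta$, and put
$$
\mathcal E_\theta=P\ell_\theta=P|v_\theta-s|^2 .
$$
Comparing the MAP with the point $y$ gives $|v_\theta(y)|\le\sqrt{2\phi(y,\theta)}/\sigma$. Hence
$$
\sup_\theta|\ell_\theta|\le C\sigma^{-2}\big(\Phi^k+\Phi^2+|z|^2\big).
$$
Let $E=\{\Phi(y)\le\log^2n,\ |z|\le\log n\}$. The integral of this bound over $E^c$ decays faster than any power of $n$. By Markov's inequality, replacing $\ell_\theta$ by $F_\theta=\ell_\theta\mathbf 1_E$ eventually changes both its $P$-mean and its $P_n$-mean by at most $1/n$, uniformly in $\theta$.

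We have $|F_\theta|\le H\sigma^{-2}$ and $PF_\theta^2\le H\sigma^{-2}\mathcal E_\theta$. Take an $n^{-7/\nu}$-net of $\Theta$ that contains $\theta_0$ and has polynomial size. By (A.2) with $\lambda=\log^2n$, eventually every net point $\theta'$ satisfies
$$
|P_n\ell_{\theta'}-\mathcal E_{\theta'}|\le\tfrac12\mathcal E_{\theta'}+\frac H{n\sigma^2}. \tag{A.10}
$$

We extend this to all $\theta$, using convexity because $T_\theta$ may be discontinuous in $\theta$. Let $\theta'$ be a nearest net point to $\theta$, and let $h=n^{-3}$. Let $U$ be a ball about the origin, of radius $C\log^2n$, that contains $\{\Phi\le\log^2n\}$. On $2U$ all MAPs are bounded by $H$. Hence the convex functions $f_\theta$ of Lemma A.2 are $H$-Lipschitz there, and $|f_\theta-f_{\theta'}|\le Hn^{-7}\le h^2$.

Each coordinate of a subgradient lies between the backward and forward difference quotients. Thus, on $U$,
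$$
|T_\theta-T_{\theta'}|\le W_{\theta'}:=2ph+\sum_{j=1}^p\frac{f_{\theta'}(y+he_j)-2f_{\theta'}(y)+f_{\theta'}(y-he_j)}h .
$$
Integration along coordinate lines gives $\int_UW_{\theta'}\le Hh$. Therefore
$$
|F_\theta-F_{\theta'}|\le\Gamma_{\theta'}:=H\sigma^{-2}\min(1,W_{\theta'}/\sigma)\,\mathbf 1_U,\qquad P\Gamma_{\theta'}\le H\sigma^{-3}h\le H/n .
$$
By (A.2), eventually $P_n\Gamma_{\theta'}\le H/(n\sigma^2)$ at every net point. So (A.10) holds for all $\theta\in\Theta$, with a larger $H$.

By (2.1) and (A.3), an MR-MAP sequence then satisfies
$$
\mathcal E_{\widehat\theta_n}\le3\mathcal E_{\theta_0}+\frac H{n\sigma^2}+o(1).
$$
The right side tends to zero by Lemma A.1(3), and (2.2) follows. ∎

### A.6. Proof of Corollary 2.2

Write $\phi_n=\phi(\cdot,\widehat\theta_n)$, and suppose that $\widehat\theta_n\to\theta_*$ along a subsequence. We have
$$
|T_{\phi_n}(y)-y|^2\le2\sigma^2\phi_n(y),\qquad\phi_n(T_{\phi_n}(y))\le\psi_{\phi_n}(y)\le\phi_n(y).
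$$
By joint continuity, $\psi_{\phi_n}\to\phi(\cdot,\theta_*)$ locally uniformly along the subsequence. By (2.2) and Lemma A.2, $\phi(\cdot,\theta_*)$ and $\phi_0$ have the same distributional gradient. They differ by a constant, so $\theta_*=\theta_0$. Compactness of $\Theta$ completes the proof. ∎

## Appendix B. Regarding necessity

We prove Theorem 3.1.

In case (i), pass to a subsequence with $\sigma_n\to\sigma_*>0$, and take $\phi(x,\theta)=1+\theta\|x\|_1$ with $\theta_0=1$. The risk is $p$ times that of Example 1.1. Thus some $\theta_1\in(0,1)$ has strictly smaller risk than $\theta_0$ at noise level $\sigma_*$. The risks are continuous in $\sigma$, and the losses have variance $O(1/n)$. The model $\Theta=\{\theta_1,1\}$ therefore has the required property.

In the other cases we may assume $\sigma_n\to0$. Pass to a subsequence along which the quantity in (ii), (iii) or (iv) is bounded. We perturb a wrong potential by small bumps whose signs fit the data, in the manner of the lower bounds for minimum contrast estimators in [2].

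Take $\phi_0=2+|x|^2/2$. Then $\psi_0:=\psi_{\phi_0}=2+|y|^2/(2+2\sigma^2)$ and $v_0=s=y/(1+\sigma^2)$. Define
$$
\begin{aligned}
r&=n^{-1/p},&\gamma&=\sigma&&\text{for the sampled loss},\\
r&=\max(\sigma,n^{-1/p}),&\gamma&=\sqrt{nr^{p+2}}&&\text{for the averaged loss},
\end{aligned}
$$
and put $N=nr^p\ge1$. In all three cases, $r\to0$, and both $\gamma$ and $\sigma^2\gamma/r$ are bounded. In case (ii), $\gamma/r$ is bounded as well.

Fix a nonzero $\beta\in C_c^\infty((0,1)^p)$. Let $Q=y_Q+[0,r)^p$ range over the $\lfloor1/r\rfloor^p$ grid cubes in $[0,1]^p$, and set
$$
g_Q(y)=(\nabla\beta)\Big(\frac{y-y_Q}r\Big),\qquad S=\frac1\sigma\sum_Q|P_n[\xi\cdot g_Q]| .
$$

**Lemma B.1.** *There is $c_0>0$ such that $\mathbb P(S\ge c_0/\gamma)\ge c_0$ for all large $n$ in the subsequence.*

*Proof.* Define $X^Q=\xi\cdot g_Q(y)$ for the sampled loss, and $X^Q=(r/\sigma)\,\mathbb E(\xi\cdot g_Q(y)\mid x)$ for the averaged loss. Let $X^Q_i$ be the copy formed from the $i$th datum. In both cases $\mathbb EX^Q=0$ and
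$$
\gamma S=r^p\sum_Q|Y_Q|,\qquad Y_Q=N^{-1/2}\sum_{i=1}^nX_i^Q .
$$
We claim that
$$
cr^p\le\mathbb E(X^Q)^2\le Cr^p,\qquad\mathbb E(X^Q)^4\le Cr^p. \tag{B.1}
$$
For the sampled loss this holds because $\xi\sim N_p(0,I/(1+\sigma^2))$ is independent of $y$.

For the averaged loss, put $u=(x-y_Q)/r$ and $\tau=\sigma/r\le1$. Gaussian integration by parts gives
$$
X^Q=\mathbb E_z\Delta\beta(u+\tau z)-r\,\mathbb E_z\big[s(x+\sigma z)\cdot\nabla\beta(u+\tau z)\big].
$$
Since $s$ is bounded on $[0,1]^p$, we have $|X^Q|\le C\,\mathbb P(y\in Q\mid x)$. This gives the upper bounds. For the lower bound, the second term is $O(r)$, and the function
$$
\tau\mapsto\int_{[0,1]^p}\big(\mathbb E_z\Delta\beta(u+\tau z)\big)^2\,du
$$
is continuous on $[0,1]$. It is positive at $0$. It is also positive for $\tau>0$, because a Gaussian convolution of $\Delta\beta$ is real analytic and not identically zero. This proves (B.1).

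From (B.1) and $N\ge1$ we get $c\le\mathbb EY_Q^2\le C$ and $\mathbb EY_Q^4\le C$. By Hölder's inequality, $\mathbb E|Y_Q|\ge c$. Thus $\mathbb E(\gamma S)\ge c$, and Minkowski's inequality gives $\mathbb E(\gamma S)^2\le C$. The Paley–Zygmund inequality finishes the proof. ∎

Fix a small $\varepsilon>0$, and put $\alpha=\varepsilon\gamma$ and $\mu=\sqrt{c_0\varepsilon/2}$. For signs $\omega,\omega_Q\in\{-1,1\}$, define
$$
\psi(y)=\psi_0(y+\omega\mu e_1)+\alpha r\sum_Q\omega_Q\,\beta\Big(\frac{y-y_Q}r\Big),\qquad
\phi(x)=\sup_w\Big\{\psi(x+w)-\frac{|w|^2}{2\sigma^2}\Big\}.
$$
The bumps have disjoint supports, so they change the Hessian of $\psi$ by at most $C\varepsilon\gamma/r$. As $\sigma^2\gamma/r$ is bounded, $f=|y|^2/2-\sigma^2\psi$ is strongly convex for small $\varepsilon$. Its convex conjugate is $|x|^2/2+\sigma^2\phi$. Hence $\phi$ is finite and continuous, and $f^{**}=f$ gives $\psi_\phi=\psi$.

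In case (ii), $\gamma/r$ is bounded, so $\psi$ is convex for small $\varepsilon$. Then $\phi$ is convex, as a supremum of convex functions.

Without the bumps, the formula for $\phi$ gives $\phi_0(\cdot+\omega\mu e_1)$. Therefore
$$
\sup_x|\phi(x)-\phi_0(x+\omega\mu e_1)|\le C\alpha r\to0. \tag{B.2}
$$
Let $\mathcal F$ consist of $\phi_0$, the two shifts $\phi_0(\cdot\pm\mu e_1)$, and the potentials just constructed, for all signs and all large $n$ in the subsequence. This set is deterministic, and each $n$ contributes finitely many members. By (B.2), $\mathcal F$ is compact for locally uniform convergence and its members are non-negative. Moreover, $\phi_0$ is isolated, and no other member differs from it by a constant. Taking $\Theta=\mathcal F$ gives a model as in Corollary 2.2.

Finally,
$$
v_\phi-s=\frac{\omega\mu e_1}{1+\sigma^2}+\alpha\sum_Q\omega_Q\,g_Q .
$$
Choose the signs so that each term has non-negative empirical correlation with $\xi$. By (A.3), on the event of Lemma B.1,
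$$
\sigma^{-4}\big(L_n(\phi)-L_n(\phi_0)\big)\le2\mu^2+C\alpha^2-2\alpha S\le-c_0\varepsilon+C\varepsilon^2\gamma^2 .
$$
Since $\gamma$ is bounded, this is negative for small $\varepsilon$. ∎
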